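# SEQUENTIAL POLICY OPTIMIZATION WITH TRUNCATED OFF-POLICY CORRECTION STEPS TWICE AS FAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential trust region methods update agents one at a time from a single batch. Off-Policyness-aware Sequential Policy Optimization (OPSPO) corrects each update for the agents that have already moved. Its analysis expects these corrections to become exact, but its algorithm truncates them. We ask what a sweep with truncated corrections computes. In two settings, we show that it is an exactly corrected sweep extrapolated to twice the distance, so the improvement guarantee belongs to the *midpoint* of the old and new policies. In linear-quadratic teams this is an identity. It yields the exact largest safe step size, which is less than twice that of uncorrected updates, and a team on which OPSPO can diverge at every finite truncation level. In finite games with $n$ weakly coupled agents and per-agent trust region radius $\epsilon$, the truncated surrogate has error of order $\epsilon^2$ at the new policy, but only $O(\epsilon^3+\epsilon^2/\sqrt n)$ at the midpoint. Neither term can be removed.

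## 1 INTRODUCTION

Trust region methods improve a policy by maximizing a surrogate whose error is controlled near the current policy (Kakade & Langford, 2002; Schulman et al., 2015). In cooperative multi-agent reinforcement learning (MARL), simultaneous updates create an error term for every pair of agents. Sequential methods address this by letting each agent respond to its predecessors (Kuba et al., 2021; Wang et al., 2023).

OPSPO (Anonymous, n.d.) corrects the state distribution, the teammates' actions and the critic before every agent's update. If the corrections are exact, no pairwise terms remain in its bound. Exact corrections need products of importance ratios, however, and OPSPO truncates all three. Its critic therefore converges to the value of a different policy from the intended one (Espeholt et al., 2018). The analysis of Le & Ta (2026), which does account for truncation, pays for it with a new penalty for every pair of agents.

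In these methods the truncation bias has a special role: it is created by the earlier updates of a sweep and it steers the later ones. We ask **what a whole sweep with truncated corrections computes, and which policy it improves.** We find that each agent responds to predecessors that appear to have moved half as far as they did. The half-steps thus form a correctly coordinated sweep, which the algorithm then doubles.

We contribute three results. (i) We prove this description exactly for linear-quadratic teams and determine every safe step size. (ii) For weakly coupled finite games, we prove a joint monotonic bound at the midpoint in which the leading pairwise error cancels. (iii) We give a team on which OPSPO needs $\Omega(n)$ sweeps per constant-factor gain or fails to converge, whatever its step size, while keeping the midpoint gives a rate independent of $n$.

Sec. 2 fixes notation, Sec. 3 states the main results, and Sec. 4 works through examples. Secs. 5 and 6 discuss earlier work and limitations. Proofs are in Appendix A.

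## 2 BACKGROUND

### 2.1 MARL PROBLEM FORMULATION AND NOTATION

A team of $n$ agents shares a reward $\mathcal R(s,\boldsymbol a)$, a transition kernel $\mathbb P$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a joint policy $\boldsymbol\pi$, possibly correlated, we write $V^{\boldsymbol\pi}$, $Q^{\boldsymbol\pi}$ and $A^{\boldsymbol\pi}$ for its value, action-value and advantage functions. Its normalized discounted state distribution is $d^{\boldsymbol\pi}$ and its return is $\mathcal J(\boldsymbol\pi)$.

A *sweep* uses data from $\boldsymbol\pi=\pi^1\times\dots\times\pi^n$ to replace $\pi^i$ by $\bar\pi^i$ for $i=1,\dots,n$, ending at $\bar{\boldsymbol\pi}$. We write

$$\hat{\boldsymbol\pi}^i=\bar\pi^1\times\dots\times\bar\pi^i\times\pi^{i+1}\times\dots\times\pi^n,\qquad r^i=\bar\pi^i/\pi^i,\qquad \boldsymbol r^i=\hat{\boldsymbol\pi}^i/\boldsymbol\pi .$$

**Table 1:** The effect of truncation. The matrices $B$ and $B_{\rm d}$ describe the curvature of the whole team and of single agents.

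| Corrections | Policy kept | Largest safe step (Sec. 3.1) | Surrogate error (Sec. 3.2) |
|---|---|---|---|
| None | New | $2/\lambda_{\max}(B)$ | order $\epsilon^2$ |
| Exact | New | $2/\lambda_{\max}(B_{\rm d})$ | $O(\epsilon^2/n)$ |
| Truncated at 1 | New | $4/\lambda_{\max}(B+B_{\rm d})$ | half of row 1, to leading order |
| Truncated at 1 | Midpoint | $4/\lambda_{\max}(B_{\rm d})$ | $O(\epsilon^3+\epsilon^2/\sqrt n)$ |

### 2.2 TRUNCATED OFF-POLICY CORRECTION

**State and Action Weights** When updating agent $i$, OPSPO weights states by $\tilde\omega=\min(1,d^{\hat{\boldsymbol\pi}^{i-1}}/d^{\boldsymbol\pi})$ and actions by $\tilde{\boldsymbol r}=\operatorname{clip}(\boldsymbol r^{i-1},1-\epsilon_1,1+\epsilon_1)$. Le & Ta (2026) use the *one-sided* action weight $\tilde{\boldsymbol r}=\min(1,\boldsymbol r^{i-1})$.

**Critic** OPSPO's critic uses V-trace, which weights temporal differences in proportion to $\min(\bar\rho,\boldsymbol r^{i-1})$. The fixed point of V-trace is the value function of

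$$\boldsymbol\mu^{i-1}(\boldsymbol a|s)\ \propto\ \min\big(\bar\rho\,\boldsymbol\pi(\boldsymbol a|s),\ \hat{\boldsymbol\pi}^{i-1}(\boldsymbol a|s)\big) \tag{1}$$

(Espeholt et al., 2018, Theorem 1; Zawalski et al., 2021, Theorem 1). OPSPO sets $\bar\rho=1$, as we do unless stated otherwise. Under $\boldsymbol\mu^{i-1}$, agents $i,\dots,n$ follow their old policies independently of the rest.

We work at the population level. Expectations and untruncated density ratios are exact, and the critic is at its fixed point.

**Update** OPSPO's objective (its Eq. 20) does not clip $r^i$ in a neighborhood of 1. One gradient step on it therefore changes agent $i$'s parameters by

$$z^i=\eta H\,\mathbb E_{(s,\boldsymbol a)\sim(d^{\boldsymbol\pi},\boldsymbol\pi)}\big[\tilde\omega\,\tilde{\boldsymbol r}\,\nabla\log\pi^i\,A^{\boldsymbol\mu^{i-1}}\big], \tag{2}$$

where $\eta>0$ is the step size.

## 3 SEQUENTIAL POLICY OPTIMIZATION WITH TRUNCATED CORRECTIONS

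Sec. 3.1 identifies the truncated sweep exactly in linear-quadratic teams. Sec. 3.2 treats finite games with arbitrary small updates, and Sec. 3.3 states the resulting algorithm.

### 3.1 A TRUNCATED SWEEP IS A REFLECTION

A *linear-quadratic (LQ) team* has states $(t,x_t)$ for $0\le t\le T$ and dynamics $x_{t+1}=F_tx_t+G_t\boldsymbol a_t+w_t$. The variables $x_0,w_0,w_1,\dots$ are independent and Gaussian, and each $x_t$ has nonsingular covariance. Rewards are polynomials of degree at most two in $(x_t,\boldsymbol a_t)$ and vanish after time $T$.

Actions are $\boldsymbol a_t\sim N(m_t,I)$, and each coordinate belongs to one agent. The learned parameters are the offsets $m=(m_t)$. Fixed linear feedback can be absorbed into the dynamics and rewards. The team is *turn-based* if at most one agent acts at each time.

The return $\mathcal J(m)$ is quadratic. Let $-B$ be its Hessian, and let $B_{\rm d}$ be the block diagonal part of $B$, with one block per agent. A sweep of Eq. 2 maps $m$ to $m+z$. Write $z^{<i}$ for $z$ with the blocks of agents $i,\dots,n$ set to zero.

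**Theorem 1 (Reflection).** *Consider OPSPO in a turn-based LQ team, or OPSPO with the one-sided action weight in any LQ team. For each coordinate $k$ of agent $i$,*

$$z_k=\eta\,\kappa_k\,\partial_k\mathcal J\big(m+\tfrac12z^{<i}\big). \tag{3}$$

*Here $\kappa_k\in(0,1]$ depends only on $z^{<i}$ and tends to 1 as $z^{<i}\to0$. It equals 1 if agents $1,\dots,i-1$ act only after the time of coordinate $k$.*

Appendix A.2 contains the proof. Dividing Eq. 3 by two shows that $\tilde m=m+z/2$ is the result of an exactly corrected sweep with step sizes $\eta\kappa_k/2$. OPSPO returns $2\tilde m-m$, the reflection of the old policy through that result.

**Theorem 2 (Exact Safe Step Size).** *In the setting of Theorem 1, for every $\theta\in(0,1]$,*

$$\mathcal J(m+\theta z)-\mathcal J(m)=\theta\Big[\sum_k\frac{z_k^2}{\eta\kappa_k}-\frac14z^\top\big(B_{\rm d}+(2\theta-1)B\big)z\Big]. \tag{4}$$

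*(a) If $B\succ0$, this is nonnegative for all $m$ if and only if $\eta\,\lambda_{\max}(B_{\rm d}+(2\theta-1)B)\le4$.*

*(b) If $\mathcal J$ is bounded above and $\eta\,\lambda_{\max}(B_{\rm d})<4$, the iteration $m\leftarrow m+z/2$ increases $\mathcal J$ to its maximum at a geometric rate.*

The proof is also in Appendix A.2. OPSPO has $\theta=1$. In every such team with $B\succ0$, its largest safe step is thus less than twice that of uncorrected simultaneous updates. Exact corrections gain the factor $\lambda_{\max}(B)/\lambda_{\max}(B_{\rm d})$, which can approach $n$. At $\theta=\frac12$ the team curvature $B$ drops out of Eq. 4, and that whole gain is recovered.

### 3.2 JOINT MONOTONIC BOUND AT THE MIDPOINT

Now let states and actions be finite. For a function $f$ of the joint action, a *difference* $D_jf$ is the change in $f$ when agent $j$ switches between two fixed actions. Define

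$$[f]_k=n^k\max\|D_{j_1}\cdots D_{j_k}f\|,$$

where the maximum is over distinct agents and all choices of actions. We use the $\ell_1$ norm when $f$ takes values in distributions.

**Assumption 1.** *The rewards satisfy $|\mathcal R|\le1$. For some $K\ge1$, all $s$ and $k=1,2,3$, both $[\mathcal R(s,\cdot)]_k$ and $[\mathbb P(\cdot|s,\cdot)]_k$ are at most $K$. Each update satisfies $e^{-\epsilon}\pi^i\le\bar\pi^i\le e^{\epsilon}\pi^i$, where $\epsilon\le1$.*

The condition on differences, which we call weak coupling, holds when rewards and transitions are smooth functions of an average $\frac1n\sum_j\phi_j(s,a^j)$ of bounded features. Agents may be heterogeneous and their updates may depend on the state. The joint ratio may be as large as $e^{n\epsilon}$.

**Truncated Surrogate Objective** We let the critic's truncated ratio, normalized in each state, drive all three corrections:

$$\mathcal C^i=H\,\mathbb E_{(s,\boldsymbol a)\sim(d^{\boldsymbol\mu^{i-1}},\boldsymbol\mu^{i-1})}\big[(r^i-1)A^{\boldsymbol\mu^{i-1}}\big],\qquad \mathcal G^{\rm tr}=\mathcal J(\boldsymbol\pi)+\sum_i\mathcal C^i. \tag{5}$$

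For $\bar\rho=\infty$ this is OPSPO's ideal joint surrogate. For $\bar\rho=1$ it has OPSPO's critic, the one-sided action weight, and the state ratio that the method of Liu et al. (2018) returns for this weight. Let $\mathcal G^0$ be the uncorrected surrogate, with $\boldsymbol\pi$ in place of each $\boldsymbol\mu^{i-1}$.

Let $\boldsymbol\pi_\theta$ be the product of the policies $(1-\theta)\pi^j+\theta\bar\pi^j$. Let $\boldsymbol\nu^i$ be the product policy that follows $\boldsymbol\pi_{1/2}$ for agents $1,\dots,i$ and $\boldsymbol\pi$ for the others. Set

$$\beta=\begin{cases}\epsilon^2+\epsilon/\sqrt n,&\bar\rho=1,\\ \epsilon^2+\sqrt{\log(3n\bar\rho)/n},&1<\bar\rho<\infty.\end{cases}$$

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and universal.

**Theorem 3 (Single-Agent Midpoint Bound).** *Under Assumption 1, every agent $i$ satisfies*

$$\big|\mathcal J(\boldsymbol\nu^i)-\mathcal J(\boldsymbol\nu^{i-1})-\tfrac12\mathcal C^i\big|\le CK^2H^3\,\epsilon\beta/n .$$

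**Theorem 4 (Joint Midpoint Bound).** *Under Assumption 1,*

$$\Big|\mathcal J(\boldsymbol\pi_{1/2})-\mathcal J(\boldsymbol\pi)-\tfrac12\sum_i\mathcal C^i\Big|\le CK^2H^3\,\epsilon\beta, \tag{6}$$

*whereas the new policy keeps half of the uncorrected error:*

$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G^{\rm tr}=\tfrac12\big(\mathcal J(\bar{\boldsymbol\pi})-\mathcal G^0\big)+O(K^3H^4\epsilon\beta). \tag{7}$$

*Moreover, the errors $\xi^i=\|A^{\boldsymbol\mu^{i-1}}-A^{\hat{\boldsymbol\pi}^{i-1}}\|_\infty$ and $\Delta^i=\|A^{\boldsymbol\pi}-A^{\hat{\boldsymbol\pi}^{i-1}}\|_\infty$ satisfy $\xi^i=\frac12\Delta^i+O(K^2H^3\beta)$.*

Appendix A.3 proves both theorems. We draw three consequences.

First, the error in Eq. 7 can be of order $\epsilon^2$. The bound in Eq. 6 is smaller by the factor $\epsilon+n^{-1/2}$ when $\bar\rho=1$.

Second, raising the truncation level changes little in a large team. We still have $\beta\ll\epsilon$ whenever $\epsilon\ll1$ and $\log(3n\bar\rho)\ll n\epsilon^2$.

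Third, OPSPO's tightness claim needs $\xi^i\to0$ as the critic is trained. Its critic in fact retains half of the uncorrected error $\Delta^i$, up to $O(\beta)$. This residue can be of order $\epsilon$, as it is for late agents when the reward is the average action.

### 3.3 THE FINAL ALGORITHM

The results call for one extra operation per sweep.

> **Algorithm 1: Midpoint sequential policy optimization**
> 1. Collect data with $\boldsymbol\pi$.
> 2. For $i=1,\dots,n$, compute $\bar\pi^i$ from Eq. 2 or Eq. 5, using the *full* proposals $\bar\pi^1,\dots,\bar\pi^{i-1}$ in the truncated corrections.
> 3. After the sweep, replace each $\pi^i$ by the average of $\pi^i$ and $\bar\pi^i$. Average the means of Gaussian policies and the probabilities of discrete ones.

This differs from halving the step size, which would also halve what later agents see and would again produce a reflection.

The weights stay bounded. For Gaussian proposals at distance $\sigma$, the normalized truncated weight is at most $1/(2\Phi(-\sigma/2))=O((1+\sigma)e^{\sigma^2/8})$, where $\Phi$ is the standard normal distribution function. The exact ratio for the same midpoint is unbounded and has second moment $e^{\sigma^2/4}$.

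## 4 WORKED EXAMPLES

### 4.1 A TEAM ON WHICH OPSPO DIVERGES

Let $n=3q+1$ with $q\ge5$. Give agent $i$ a unit vector $u_i\in\mathbb R^3$. Three consecutive groups of $q$ agents receive three coplanar vectors at mutual angles of $120^\circ$. The last agent receives the normal to their plane.

The state starts at $x_0\sim N(0,I)$. At time $n-i$, agent $i$ draws $a^i\sim N(m^i,1)$ and adds $a^iu_i$ to the state. The only reward is $-\frac12\gamma^{-n}\|x_n\|^2$, at time $n$. With $y=\sum_im^iu_i$, the optimality gap is $\frac12\|y\|^2$.

**Theorem 5 (Divergence and Its Removal).** *In this team, a sweep of OPSPO's update (2) acts linearly on $y$, and the following hold.*

*(a) Its spectral radius is at least $1-5/q$ for every $\eta>0$. If $5/q\le\eta\le2$, then $\mathcal J\to-\infty$ from almost every initial policy.*

*(b) If $5/q\le\eta\le2$ and the truncation level is raised to any finite $\bar\rho$, then $\mathcal J\to-\infty$ from a nonempty open set of initial policies.*

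*(c) Algorithm 1 converges for every $\eta<4$. For $\eta=2$ its spectral radius is $1/8$, whatever $n$ is.*

Appendix A.4 contains the proof. Since the map in (a) is linear, the instability is present at arbitrarily small policy changes.

### 4.2 ABLATIONS

**The Fraction Kept and the Error Terms** Define

$$\mathcal E_\theta=\mathcal J(\boldsymbol\pi_\theta)-\mathcal J(\boldsymbol\pi)-\theta\sum_i\mathcal C^i .$$

The next result, proved in Appendix A.5, shows that $\frac12$ is the only positive fraction for which Eq. 6 holds, and that both terms of its bound are needed.

**Proposition 1.** *Let $\bar\rho=1$. For each statement below, there is a family of one-state games and updates, indexed by even $n\ge4$ and $\epsilon\le1$, that satisfies it and Assumption 1 with $K=64$.*

*(a) $\mathcal E_\theta=\frac H{32}\theta(\theta-\frac12)\epsilon^2+O(H\epsilon\beta)$ for all $\theta\in[0,1]$.*

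*(b) $\lim_{\epsilon\to0}|\mathcal E_{1/2}|/\epsilon^2\ge cH/\sqrt n$ for every $n$.*

*(c) $\lim_{n\to\infty}|\mathcal E_{1/2}|\ge cH\epsilon^3$ for every $\epsilon$.*

**The Two-Sided Clip** Suppose a weight lies in $[1-\epsilon_1,1+\epsilon_1]$. By the Cauchy–Schwarz and Efron–Stein inequalities, its normalized version moves the mean of $f$ by at most $\frac{\epsilon_1}{1-\epsilon_1}[f]_1/\sqrt n$. In a large team, OPSPO's action weight therefore conveys almost nothing about predecessors acting in the same state. This is why Eq. 5 uses the one-sided weight.

**Weak Coupling** Suppose a lone predecessor with two actions raises one probability from $p$ to $p+\delta$. Eq. 1 gives that action probability $p/(1-\delta)$, so the visible fraction of the move is about $p$. For discrete actions, the fraction $\frac12$ comes from the combined ratio of many agents.

## 5 RELATED WORK

Sequential trust region updates are due to Kuba et al. (2021). Wang et al. (2023) added a correction of the critic, and OPSPO added one for the state distribution. Both bounds leave the critic error as a parameter. Eq. 1 is due to Espeholt et al. (2018). Zawalski et al. (2021) extended it to teams and placed the evaluated policy qualitatively between behavior and target. Schmitt et al. (2020) showed that V-trace can bias policy gradients. Kim et al. (2026) and Y. Wang et al. (2026) study other truncations of joint ratios. The preprint *A Unified Perspective on Cooperative Multi-Agent Reinforcement Learning* (2026) interpolates between simultaneous and sequential updates with powers of the ratios.

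Our tools are classical. Lemma 2 combines the tilted law of Chernoff (1952) with a normal approximation, as in Bahadur & Ranga Rao (1960). Its qualitative content for large joint updates is a form of the conditional limit principle (Csiszár, 1984). The estimate needed here must also hold for small joint updates. With $\kappa_k=1$, Eq. 3 has the form of an accelerated overrelaxation step (Hadjidimos, 1978). Averaging a reflection with the identity is familiar from operator splitting (Lions & Mercier, 1979).

The closest work is that of Le & Ta (2026). They prove an improvement bound for the one-sided weight in general games, with an extra penalty proportional to $\sum_{j<i}\alpha^i\alpha^j$, where $\alpha^i$ is the size of agent $i$'s update. For weakly coupled games and normalized weights, Theorem 4 identifies the leading pairwise error and shows that it cancels at the midpoint. We know of no earlier description of the truncated sweep as a reflection, nor of its exact safe step size.

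## 6 CONCLUSION

In LQ teams and weakly coupled finite games, truncated corrections coordinate the half-steps of a sweep. Keeping the full steps retains half of the uncorrected error and can cause divergence. Keeping the midpoint recovers the exactly corrected method, with equality in LQ teams and to leading order in finite games.

Our results concern population quantities, and we report no experiments. The exact identity covers offset parameters with one gradient step per agent. The finite-game bound covers Eq. 5, whose state and action weights differ from those in OPSPO's implementation. Finite-sample guarantees remain open.

## REFERENCES

Anonymous. Efficient sequential policy optimization via off-policy correction in multi-agent reinforcement learning. Manuscript under review, n.d.

*A unified perspective on cooperative multi-agent reinforcement learning.* arXiv:2612.35016, 2026.

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

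H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

L. Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.

A. Hadjidimos. Accelerated overrelaxation method. *Math. Comp.*, 1978.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Kim et al. Generalized per-agent advantage estimation for multi-agent policy optimization. arXiv:2603.02654, 2026.

J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.

B. G. Le and V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

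P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

S. Schmitt, M. Hessel and K. Simonyan. Off-policy actor-critic with shared experience replay. *ICML*, 2020.

J. Schulman et al. Trust region policy optimization. *ICML*, 2015.

I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.

X. Wang et al. Order matters: Agent-by-agent policy optimization. arXiv:2302.06205, 2023.

Y. Wang, K. Deng and Y. Ren. Smooth joint importance weight clipping for off-policy multi-agent reinforcement learning. arXiv:2612.40390, 2026.

M. Zawalski, B. Osiński, H. Michalewski and P. Miłoś. Off-policy correction for multi-agent reinforcement learning. arXiv:2111.11229, 2021.

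## A PROOFS

### A.1 USEFUL LEMMAS

We use three standard facts about independent random variables.

- **Berry–Esseen inequality** (Shevtsova, 2010). If the $X_j$ are centered and $\sigma^2=\sum_j\mathbb EX_j^2$, then $\sup_x|\Pr(\sum_jX_j\le x)-\Phi(x/\sigma)|\le\sigma^{-3}\sum_j\mathbb E|X_j|^3$.
- **Bounded differences** (McDiarmid, 1989). For all real $t$, $\mathbb Ee^{t(f-\mathbb Ef)}\le\exp(t^2[f]_1^2/(8n))$.
- **Orthogonal decomposition** (Hoeffding, 1948). Let $\mathbb E_j$ average over coordinate $j$. Then $f$ is the sum of the orthogonal functions $f_S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,f$.

**Lemma 1.** *For any joint policies $\boldsymbol\mu,\boldsymbol\nu$, with state transition matrices $P^{\boldsymbol\mu},P^{\boldsymbol\nu}$,*

$$V^{\boldsymbol\mu}-V^{\boldsymbol\nu}=(I-\gamma P^{\boldsymbol\mu})^{-1}\big(\mathbb E_{\boldsymbol\mu}Q^{\boldsymbol\nu}-\mathbb E_{\boldsymbol\nu}Q^{\boldsymbol\nu}\big),\qquad \|d^{\boldsymbol\mu}-d^{\boldsymbol\nu}\|_1\le H\max_s\|P^{\boldsymbol\mu}(\cdot|s)-P^{\boldsymbol\nu}(\cdot|s)\|_1 .$$

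*Proof.* Subtracting the Bellman equations gives the identity, which is the performance difference lemma. Subtracting the flow equations $d=(1-\gamma)d_0+\gamma dP$, where $d_0$ is the initial law, gives the inequality. □

**Lemma 2.** *Suppose $e^{-\epsilon}\pi^j\le\bar\pi^j\le e^\epsilon\pi^j$ for all $j$, with $\epsilon\le1$. In every state, for every $i$ and every real function $f$ of the joint action,*

$$|\mathbb E_{\boldsymbol\mu^i}f-\mathbb E_{\boldsymbol\nu^i}f|\le C\beta\,([f]_1+[f]_2).$$

*Proof.* Fix the state and discard actions of probability zero. Write $p=\prod_jp_j$ for $\boldsymbol\pi$, $q=\prod_jq_j$ for $\hat{\boldsymbol\pi}^i$, and $\mu,\nu$ for $\boldsymbol\mu^i,\boldsymbol\nu^i$. We may assume $p\ne q$. Put

$$\ell_j=\log(q_j/p_j),\qquad L=\sum_j\ell_j,\qquad p_{j,t}\propto p_je^{t\ell_j},\qquad \Lambda(t)=\log\mathbb E_pe^{tL}.$$

The function $\Lambda$ is strictly convex and vanishes at 0 and 1. Let $\tau\in(0,1)$ be its minimizer and let $\chi=\prod_jp_{j,\tau}$. Then $\mathbb E_\chi L=0$.

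*Step 1: $\chi$ is close to $\nu$.* The derivatives $\Lambda''$ and $\Lambda'''$ are the sums of the second and third central moments of the $\ell_j$ under $p_{j,t}$. Thus $|\Lambda'''|\le2\epsilon\Lambda''$, and $\Lambda''$ varies by a factor of at most $e^{2\epsilon}$ on $[0,1]$. Integration by parts gives

$$\int_0^\tau t\Lambda''(t)\,dt=-\Lambda(\tau)=\int_\tau^1(1-t)\Lambda''(t)\,dt .$$

Hence $e^{-\epsilon}\le\tau/(1-\tau)\le e^\epsilon$, and so $|\tau-\frac12|\le\epsilon/4$.

The second derivative of $t\mapsto p_{j,t}$ is $p_{j,t}\big((\ell_j-\mathbb E\ell_j)^2-\operatorname{Var}\ell_j\big)$, whose $\ell_1$ norm is at most $2\epsilon^2$. So $p_{j,\tau}$ is within $\epsilon^2/4$ of $(1-\tau)p_j+\tau q_j$. Since $\|p_j-q_j\|_1\le2\epsilon$, it is within $\epsilon^2$ of $(p_j+q_j)/2$. Replacing one factor at a time gives

$$|\mathbb E_\chi f-\mathbb E_\nu f|\le\epsilon^2[f]_1. \tag{8}$$

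*Step 2: the normalizer.* From now on, unmarked expectations are under $\chi$. We have

$$\min(p,q)=e^{\Lambda(\tau)}\chi\,g(L),\qquad g(x)=\min(e^{-\tau x},e^{(1-\tau)x}).$$

The function $g$ is 1-Lipschitz and satisfies $e^{-|x|}\le g(x)\le1$. Let $Z=\mathbb Eg(L)$.

Put $X_j=\ell_j-\mathbb E\ell_j$, $\sigma_j^2=\mathbb EX_j^2$ and $\sigma^2=\sum_j\sigma_j^2\le n\epsilon^2$. Then $L=\sum_jX_j$ and $|X_j|\le2\epsilon$, so

$$\sup_x|\Pr(L\le x)-\Phi(x/\sigma)|\le2\epsilon/\sigma. \tag{9}$$

If $\sigma\le20$, Jensen's inequality gives $Z\ge e^{-20}$. If $\sigma>20$, Eq. 9 gives $\Pr(|L|\le20)\ge(40\Phi'(1)-4)/\sigma\ge5/\sigma$. In both cases,

$$1/Z\le C(1+\sigma). \tag{10}$$

*Step 3: arbitrary $\bar\rho\ge1$.* Since $\min(p,q)\le\min(\bar\rho p,q)\le\bar\rho\min(p,q)$, we have $\mu\le(\bar\rho/Z)\chi$. Jensen's inequality and bounded differences give, for all real $t$,

$$t(\mathbb E_\mu f-\mathbb Ef)\le\log(\bar\rho/Z)+t^2[f]_1^2/(8n).$$

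Optimizing $t$ and using Eq. 10 yields

$$|\mathbb E_\mu f-\mathbb Ef|\le C[f]_1\sqrt{\log(3n\bar\rho)/n}. \tag{11}$$

With Eq. 8, this proves the lemma for $\bar\rho>1$.

*Step 4: $\bar\rho=1$, interactions.* Now $\mathbb E_\mu f-\mathbb Ef=\operatorname{Cov}(g(L),f)/Z$. Use the orthogonal decomposition to write $f=\mathbb Ef+\sum_jf_{\{j\}}+f_{\ge2}$. Then $|f_{\{j\}}|\le[f]_1/n$, and

$$\mathbb Ef_{\ge2}^2\le\sum_{j<k}\mathbb E\big((I-\mathbb E_j)(I-\mathbb E_k)f\big)^2\le[f]_2^2/n^2 .$$

Also $\operatorname{Var}g(L)\le\min(\sigma^2,Z)$. Use the first of these bounds when $\sigma\le1$ and the second otherwise. By Eq. 10, $\sqrt{\operatorname{Var}g(L)}/Z\le C\sigma$. Therefore

$$|\operatorname{Cov}(g(L),f_{\ge2})|/Z\le C\epsilon[f]_2/\sqrt n. \tag{12}$$

*Step 5: $\bar\rho=1$, single-agent terms.* Let $\psi_j(u)=\mathbb Eg(u+L-X_j)$. For $|u|\le2\epsilon$, the variable $u+L-X_j$ is within $4\epsilon$ of $L$. By Eq. 9, its distribution function is within $4\epsilon/\sigma$ of $\Phi(\cdot/\sigma)$. The function $g'$ has total variation 2. Hence, for almost every such $u$ and a standard normal $W$,

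$$|\psi_j'(u)-\mathbb Eg'(\sigma W)|\le8\epsilon/\sigma .$$

The two sides of $g$ nearly cancel in the Gaussian expectation:

$$|\mathbb Eg'(\sigma W)|\le\frac1{\sigma\sqrt{2\pi}}\int_0^\infty\big|(1-\tau)e^{-(1-\tau)x}-\tau e^{-\tau x}\big|\,dx\le\frac{2\epsilon}\sigma .$$

Here we used $|1-2\tau|\le\epsilon/2$ and $\int_0^\infty|\partial_t(te^{-tx})|\,dx\le2/t\le8$ for $t\ge\frac14$. So $\psi_j$ is $(10\epsilon/\sigma)$-Lipschitz on $[-2\epsilon,2\epsilon]$.

Conditioning on agent $j$'s action gives $\operatorname{Cov}(g(L),f_{\{j\}})=\operatorname{Cov}(\psi_j(X_j),f_{\{j\}})$. Since $\sum_j\sigma_j\le\sigma\sqrt n$,

$$\frac1Z\sum_j|\operatorname{Cov}(g(L),f_{\{j\}})|\le\frac{10\epsilon}{Z\sigma}\cdot\frac{[f]_1}n\sum_j\sigma_j\le C(1+\epsilon\sqrt n)\frac{\epsilon[f]_1}{\sqrt n}=C\beta[f]_1 .$$

Adding Eqs. 8 and 12 completes the proof. □

### A.2 PROOFS FOR LINEAR-QUADRATIC TEAMS

*Proof of Theorem 1.* Put $\tilde m=m+\frac12z^{<i}$, and let coordinate $k$ belong to time $t$. In a turn-based team, $\boldsymbol r^{i-1}=1$ at this time. In both cases of the theorem, therefore, $\tilde{\boldsymbol r}=\min(1,\boldsymbol r^{i-1})$ there.

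Two Gaussian densities with equal covariance are exchanged by reflection through the midpoint of their means. Their normalized minimum thus has that midpoint as its mean. It follows that $\boldsymbol\mu^{i-1}$ has mean $\tilde m_{t'}$ at each time $t'$, and it does not depend on $x_{t'}$. The mean of $x_t$ is affine in $m$ and its covariance is constant. So the law of $x_t$ reweighted by $\tilde\omega$ has the same mean as under $\tilde m$.

We claim that $Q_{t'}^{\boldsymbol\mu^{i-1}}-Q_{t'}^{\tilde m}$ is constant for each $t'$. This holds at time $T$. Suppose it holds at time $t'$. The function $Q_{t'}^{\tilde m}$ is quadratic, so its averages under two state-independent action laws with equal means differ by a constant. Hence the value functions at time $t'$ differ by a constant, and the claim follows at time $t'-1$.

The score of coordinate $k$ is $a_k-m_k$, and neither weight depends on $a_k$. Gaussian integration by parts in Eq. 2 gives

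$$z_k=\eta\gamma^t\,\mathbb E_m\big[\tilde\omega(x_t)\,\tilde{\boldsymbol r}(\boldsymbol a_t)\,\partial_{a_k}Q_t^{\tilde m}(x_t,\boldsymbol a_t)\big].$$

The derivative is affine, so only the weighted means matter. The variables $x_t$ and $\boldsymbol a_t$ are independent. With $\kappa_k=\mathbb E_m\tilde\omega\cdot\mathbb E_m\tilde{\boldsymbol r}$, we obtain

$$z_k=\eta\kappa_k\gamma^t\,\mathbb E_{\tilde m}\big[\partial_{a_k}Q_t^{\tilde m}\big]=\eta\kappa_k\,\partial_k\mathcal J(\tilde m).$$

Each factor of $\kappa_k$ is the overlap of two Gaussians whose means differ by a linear function of $z^{<i}$. Both differences vanish if the predecessors act only after time $t$. This gives the stated properties of $\kappa_k$. □

*Proof of Theorem 2.* Let $B_<$ be the strictly block lower triangular part of $B$. Eq. 3 reads

$$\nabla\mathcal J(m)=\operatorname{diag}\big(1/(\eta\kappa_k)\big)z+\tfrac12B_<z. \tag{13}$$

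Substitute this into $\mathcal J(m+\theta z)-\mathcal J(m)=\theta z^\top\nabla\mathcal J(m)-\frac12\theta^2z^\top Bz$. Since $z^\top B_<z=\frac12z^\top(B-B_{\rm d})z$, Eq. 4 follows.

(a) Sufficiency follows from $\kappa_k\le1$. For necessity, let $v$ be a top eigenvector of $B_{\rm d}+(2\theta-1)B$. As $B$ is invertible, for each $t>0$ there is an $m$ with $\nabla\mathcal J(m)=t(\eta^{-1}I+\frac12B_<)v$. Forward substitution in Eq. 13 gives $\|z\|\le C't$, where $C'$ depends on the team and $\eta$. As $t\to0$, we therefore have $\kappa_k\to1$ and $z/t\to v$. If the step size condition fails, Eq. 4 is negative for small $t$.

(b) By Eq. 4, each iteration gains at least $\big(\frac1{2\eta}-\frac18\lambda_{\max}(B_{\rm d})\big)\|z\|^2$. Thus $z\to0$, and eventually every $\kappa_k\ge\frac12$. From then on, Eq. 13 bounds $\|\nabla\mathcal J\|$ by a fixed multiple of $\|z\|$. A quadratic that is bounded above has optimality gap at most a fixed multiple of $\|\nabla\mathcal J\|^2$. Each later iteration therefore removes a fixed fraction of the gap. □

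The first two step sizes in Table 1 follow from the same calculation with $\theta=\kappa_k=1$ and with $\frac12B_<$ replaced by $0$ or by $B_<$.

### A.3 PROOFS OF THE MIDPOINT BOUNDS

In a fixed state, define

$$U_if=\sum_b(\bar\pi^i-\pi^i)(b|s)\,f(b,\boldsymbol a^{-i}).$$

This is an average of differences $D_if$, multiplied by a total variation distance that is at most $\epsilon$. Hence

$$\|U_if\|\le\epsilon[f]_1/n,\qquad[U_if]_k\le\epsilon[f]_{k+1}/n. \tag{14}$$

Every policy has $|V|\le H$, so its action-value function has $[Q]_k\le K(1+\gamma H)=KH$ for $k\le3$.

*Proof of Theorem 3.* Write $\boldsymbol\mu=\boldsymbol\mu^{i-1}$ and $\boldsymbol\nu=\boldsymbol\nu^{i-1}$. Apply Lemma 2 to $Q^{\boldsymbol\nu}(s,\cdot)$, and to $\sum_{s'}\mathbb P(s'|s,\cdot)\phi(s')$ for all $|\phi|\le1$. Lemma 1 then gives

$$\|V^{\boldsymbol\mu}-V^{\boldsymbol\nu}\|_\infty\le CKH^2\beta,\qquad\|d^{\boldsymbol\mu}-d^{\boldsymbol\nu}\|_1\le CKH\beta. \tag{15}$$

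Under both policies, agent $i$ follows $\pi^i$ independently of the others. Eq. 5 and Lemma 1 therefore give

$$\mathcal C^i=H\,\mathbb E_{d^{\boldsymbol\mu}}\mathbb E_{\boldsymbol\mu}U_iQ^{\boldsymbol\mu},\qquad\mathcal J(\boldsymbol\nu^i)-\mathcal J(\boldsymbol\nu)=\tfrac H2\,\mathbb E_{d^{\boldsymbol\nu^i}}\mathbb E_{\boldsymbol\nu}U_iQ^{\boldsymbol\nu}.$$

We compare the two expectations by changing one ingredient at a time.

- *Critic.* Since $Q^{\boldsymbol\mu}-Q^{\boldsymbol\nu}=\gamma\mathbb P(V^{\boldsymbol\mu}-V^{\boldsymbol\nu})$, Eqs. 14 and 15 give $|U_iQ^{\boldsymbol\mu}-U_iQ^{\boldsymbol\nu}|\le CK^2H^2\epsilon\beta/n$.
- *Actions.* Lemma 2 and Eq. 14 give $|(\mathbb E_{\boldsymbol\mu}-\mathbb E_{\boldsymbol\nu})U_iQ^{\boldsymbol\nu}|\le CKH\epsilon\beta/n$.
- *States.* Lemma 1 and Eq. 14 give $\|d^{\boldsymbol\nu^i}-d^{\boldsymbol\nu}\|_1\le KH\epsilon/n\le KH\beta$. Also $|U_iQ^{\boldsymbol\nu}|\le KH\epsilon/n$. By Eq. 15, changing $d^{\boldsymbol\mu}$ to $d^{\boldsymbol\nu^i}$ costs at most $CK^2H^2\epsilon\beta/n$.

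Add the three bounds and multiply by $H/2$. □

With exact corrections, only the change from $d^{\hat{\boldsymbol\pi}^{i-1}}$ to $d^{\hat{\boldsymbol\pi}^i}$ remains. Summing over agents gives the entry $O(\epsilon^2/n)$ in Table 1.

*Proof of Theorem 4.* Summing Theorem 3 over $i$ gives Eq. 6.

The $k$th derivative of $\theta\mapsto\mathbb E_{\boldsymbol\pi_\theta}f$ is the sum of $\mathbb E_{\boldsymbol\pi_\theta}U_{j_1}\cdots U_{j_k}f$ over ordered tuples of distinct agents. Its norm is at most $\epsilon^k[f]_k$. Write $V_\theta=V^{\boldsymbol\pi_\theta}$. Differentiating the Bellman equation $k\le3$ times gives

$$\|V_\theta^{(k)}\|_\infty\le HK\Big(\epsilon^k+\sum_{l=1}^k\binom kl\epsilon^l\|V_\theta^{(k-l)}\|_\infty\Big).$$

By induction,

$$\|V_\theta^{(k)}\|_\infty\le CH(KH\epsilon)^k. \tag{16}$$

Let $F(\theta)=\mathcal J(\boldsymbol\pi_\theta)$. The first derivative of the Bellman equation gives $F'(0)=H\sum_j\mathbb E_{d^{\boldsymbol\pi}}\mathbb E_{\boldsymbol\pi}U_jQ^{\boldsymbol\pi}$, so $\mathcal G^0=F(0)+F'(0)$. Taylor's theorem, Eq. 6 and Eq. 16 now give

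$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G^0=\tfrac12F''(0)+O(K^3H^4\epsilon^3),$$

$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G^{\rm tr}=F(1)-2F(\tfrac12)+F(0)+O(K^2H^3\epsilon\beta)=\tfrac14F''(0)+O(K^3H^4\epsilon\beta).$$

This proves Eq. 7.

Finally, apply Eq. 16 with $k=2$ to the sweep in which only agents $1,\dots,i-1$ move. Together with Eq. 15, it gives

$$V^{\boldsymbol\mu^{i-1}}=\tfrac12\big(V^{\boldsymbol\pi}+V^{\hat{\boldsymbol\pi}^{i-1}}\big)+O(K^2H^3\beta).$$

The advantage $\mathcal R+\gamma\mathbb PV-V$ is affine and 2-Lipschitz in $V$, which proves the claim about $\xi^i$. □

### A.4 PROOF OF DIVERGENCE

*Proof of Theorem 5.* The team is turn-based and predecessors act later, so Theorem 1 applies with every $\kappa_k=1$. Since $\partial\mathcal J/\partial m^i=-u_i^\top y$, Algorithm 1 maps $y$ to $My$, where

$$M=\big(I-\tfrac\eta2u_nu_n^\top\big)\cdots\big(I-\tfrac\eta2u_1u_1^\top\big).$$

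OPSPO maps $y$ to $(2M-I)y$, and so multiplies the normal component by $1-\eta$.

On the plane, $M$ is a product of three factors $I-p\,uu^\top$ with $p=1-(1-\eta/2)^q$. Their vectors have pairwise inner products $-\frac12$. The trace of this planar block is therefore

$$2-3p+\tfrac34p^2+\tfrac18p^3. \tag{17}$$

This polynomial decreases on $[0,1]$ and is negative at $p=0.9$.

(a) If $\eta<5/q$ or $\eta>2$, the normal component gives the bound. Otherwise $p\ge1-e^{-5/2}>0.9$, so $M$ has an eigenvalue with negative real part. Hence $2M-I$ has an eigenvalue $\zeta$ with $|\zeta|>1$. Let $v$ be a corresponding left eigenvector. Each sweep multiplies $v^*y$ by $\zeta$, and $v^*y\ne0$ for almost every initial policy.

(b) Let $t=a^j-m^j-z^j/2$ be the centered action of a predecessor $j$. For $\bar\rho=1$, its density under Eq. 1 is proportional to $e^{-t^2/2}e^{-|z^jt|/2}$. The second factor is nonincreasing in $|t|$, so $\mathbb E|t|\le1$. At level $\bar\rho$, the normalized density is at most $\bar\rho$ times this one, so its mean $e^j$ satisfies $|e^j|\le\bar\rho$.

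The state and action weights still equal 1 when agent $i$ acts. The proof of Theorem 1 thus gives

$$z^i=-\eta\,u_i^\top\Big(y+\sum_{j<i}\big(\tfrac12z^j+e^j\big)u_j\Big).$$

Solving these linear equations shows that the next iterate $y'$ differs from $(2M-I)y$ by a vector bounded independently of $y$. Hence $|v^*y'|\ge|\zeta||v^*y|-b$ for some constant $b$. The iterates diverge whenever initially $|v^*y|>b/(|\zeta|-1)$.

(c) Here $B_{\rm d}=I$, so Theorem 2(b) gives convergence. For $\eta=2$, $M$ annihilates the normal component. Its planar block has determinant 0 and, by Eq. 17, trace $-\frac18$. □

### A.5 PROOF OF SHARPNESS

*Proof of Proposition 1.* Let $n=2N$ and let all actions be $\pm1$. Write $u$ and $v$ for the average actions of the first and second $N$ agents. Every agent moves its mean action from $u_0$ to $u_0+\delta$, where $\delta=\epsilon/4$. The reward is $\frac12h(u)(v-u_0)$.

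In the three cases below, the reward and its partial derivatives of orders one to three are at most 1 in absolute value. One agent changes $u$ or $v$ by at most $4/n$, and all ratios lie in $[1-\epsilon/2,1+\epsilon/2]$. So Assumption 1 holds with $K=64$.

For $i\le N$, the factor $v-u_0$ is centered and independent of the first $N$ agents under $\boldsymbol\mu^{i-1}$, so $\mathcal C^i=0$. For $i>N$, we have $U_i\mathcal R=\delta h(u)/(2N)$. Therefore

$$\mathcal E_\theta=\frac{H\theta\delta}{2N}\sum_{l=N}^{n-1}\big(\mathbb E_{\boldsymbol\pi_\theta}h(u)-\mathbb E_{\boldsymbol\mu^l}h(u)\big). \tag{18}$$

(a) Take $h(u)=u$ and $u_0=0$. Then $\mathbb E_{\boldsymbol\pi_\theta}u=\theta\delta$, while Lemma 2 gives $\mathbb E_{\boldsymbol\mu^l}u=\delta/2+O(\beta)$. Substitute these into Eq. 18.

(b) Take $h(u)=u^2$ and $u_0=0$. Fix $n$ and let $\delta\to0$. With $S_l=\sum_{j\le l}a^j$,

$$\min(1,\boldsymbol r^l)=1+\tfrac\delta2(S_l-|S_l|)+o(\delta).$$

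By symmetry, $\operatorname{Cov}_{\boldsymbol\pi}(S_l,u^2)=0$. Also $\mathbb E_{\boldsymbol\pi_{1/2}}u^2=\mathbb E_{\boldsymbol\pi}u^2+o(\delta)$. Each summand in Eq. 18 is thus

$$\tfrac\delta2\operatorname{Cov}_{\boldsymbol\pi}(|S_l|,u^2)+o(\delta)=\tfrac\delta2\big(1-\tfrac1N\big)\mathbb E_{\boldsymbol\pi}\big[|S_l|a^1a^2\big]+o(\delta).$$

Put $S'=S_l-a^1-a^2$. Averaging over $a^1,a^2$ and using the central binomial estimate gives

$$\mathbb E\big[|S_l|a^1a^2\big]=\tfrac14\mathbb E\big[|S'+2|+|S'-2|-2|S'|\big]\ge\tfrac12\Pr(|S'|\le1)\ge c/\sqrt n .$$

(c) Take $h(u)=u$ and $u_0=\frac12$. Define $t_0,t_1$ by $\tanh t_0=u_0$ and $\tanh t_1=u_0+\delta$. Every updated agent has the same log ratio,

$$\ell(a)=(t_1-t_0)a-\log\cosh t_1+\log\cosh t_0 .$$

Under the law $\chi$ of Lemma 2, this ratio has mean zero. For every $l\ge N$, it follows that

$$\mathbb E_\chi u=\frac1{t_1-t_0}\int_{t_0}^{t_1}\tanh t\,dt .$$

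On this interval $\tanh''\le-\frac12$, and $t_1-t_0\ge\delta$. By the error formula for the trapezoid rule, $\mathbb E_\chi u$ exceeds $u_0+\delta/2=\mathbb E_{\boldsymbol\pi_{1/2}}u$ by at least $\delta^2/24$. By Eq. 11, $\mathbb E_{\boldsymbol\mu^l}u\to\mathbb E_\chi u$ uniformly in $l$ as $n\to\infty$. Eq. 18 then gives $\lim_{n\to\infty}|\mathcal E_{1/2}|\ge H\delta^3/96$. □
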